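# Normalized Stochastic Heavy Ball with History-Dependent Momentum: Finite-Time Rates and Sharp Error Floors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the normalized stochastic heavy ball method when its momentum $\beta_k\in[0,1-\delta]$ is an arbitrary function of the past. The objective is $L$-smooth, the stochastic gradients are unbiased with variance at most $\sigma^2$, and the step size satisfies $\alpha\le\delta/(24L)$. We prove finite-time bounds for strongly convex, convex and nonconvex objectives without assuming bounded gradients. If $1-\beta_k\in[a,b]$ and $\delta=a$, the worst-case long-run average of the squared gradient norm is, up to universal constants,
$$\alpha L\sigma^2\,\frac{b^2}{a^2}+\nu^2\,\frac{(b-a)^2}{a},$$
where $\nu^2$ bounds the largest eigenvalue of the noise covariance. The second term does not vanish with $\alpha$, so the $\mathcal O(\alpha)$ error previously claimed for adaptive momentum fails in general. Limiting the change of $1/(1-\beta_k)$ per step restores that error for every such rule. With a tuned step size, it also gives the optimal stochastic term in the nonconvex rate, with a constant independent of $\delta$. For the nonconvex error floor, we show that the required speed limit is sharp in order when $\delta\le4/5$, and we determine to leading order the delay that can replace it.

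## 1 Introduction

Many learning tasks require minimizing a smooth function $f:\mathbb R^d\to\mathbb R$ from unbiased estimates $\mathbf g^k$ of $\nabla f(\mathbf x^k)$. The normalized stochastic heavy ball method adds Polyak's momentum [3] to stochastic gradient descent (SGD) in the form
$$\mathbf x^{k+1}=\mathbf x^k-\alpha(1-\beta_k)\mathbf g^k+\beta_k(\mathbf x^k-\mathbf x^{k-1}),\qquad \mathbf x^0=\mathbf x^1. \tag{1}$$

Wen, Deng, Sun and Li [1] compute $\beta_k\in[0,1-\delta]$ from the run itself, which avoids tuning it. For bounded stochastic gradients, they state that the error is a decaying term plus $\mathcal O(\alpha)$ in the strongly convex, convex and nonconvex cases. Their contraction factor in the first case is $1-2\alpha\delta\mu$. Their decaying term in the last case is $(f(\mathbf x^1)-\min f)/(\alpha\delta K)$.

Lemmas 4 and 5 of [1] multiply inequalities between expectations by $\beta_k$ as if it were deterministic. This step matters. An adaptive rule can retain some realizations of the noise longer than others, and so turn unbiased gradients into a biased method. We therefore ask:

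*How much accuracy can adaptive momentum cost, and how much must a rule be restricted to recover the rates of SGD?*

### 1.1 Contributions

Our upper bounds assume smoothness, unbiased noise of bounded variance, $\alpha\le\delta/(24L)$, and that $\beta_k\in[0,1-\delta]$ is chosen before $\mathbf g^k$ is drawn.

- **Bounds for every rule** (Theorems 1–3). We treat all three cases without bounded gradients. The factor $\delta$ disappears from the two decaying terms above. The bias caused by adaptivity depends on the largest eigenvalue of the noise covariance, which can be $d$ times smaller than its trace.
- **The rates of SGD after a scalar projection** (Corollary 1). With a speed limit on $1/(1-\beta_k)$, every rule satisfies bounds of the form claimed in [1], with universal constants.
- **Matching lower bounds** (Theorem 4). We determine the nonconvex error floor up to universal constants for each momentum range and, when $\delta\le 4/5$, for each speed limit up to $1/4$. We also find its exact exponential rate of decay under delay.
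- **Necessity of the restrictions** (Propositions 1 and 2). Over all rules, the step size condition is sharp in order. The secant rule (3) violates the $\mathcal O(\alpha)$ conclusions for every $\delta\in(0,1)$.

### 1.2 Related Works

**Constant and scheduled momentum.** Rates comparable to those of SGD are known for constant momentum under bounded variance [5, 6], and for designed schedules on convex problems [6, 7]. These analyses do not allow arbitrary feedback from the noise to $\beta_k$. For constant momentum, [6] permits larger steps than we do.

**Adaptive momentum.** The secant approach of [1] goes back to [2]. Topollai and Choromanska [9] analyze a particular rule that uses the current gradient. They assume bounded second moments and cap the adaptive coefficient at $1/K$ in the convex case and at $\mathcal O(K^{-1/2})$ in the nonconvex case. The methods of [10, 11] couple particular momentum rules to adaptive step sizes.

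The closest result for general random momentum is due to Vidyasagar [8]. He proves almost sure convergence, and asymptotic rates under the Polyak–Łojasiewicz condition, with diminishing steps. For heavy ball, his key assumption is that the increments of $1/(1-\beta_k)$ tend to zero. Slow variation as a sufficient condition is therefore known. We give finite-time bounds that also cover rapidly varying rules, together with matching lower bounds. We know of no earlier bounds of this kind.

**Techniques.** Rare large gradients were used by Reddi, Kale and Kumar [12] to make Adam fail. Zhou et al. [13] explained that failure through the total weight received by each gradient and proposed delay as a remedy. We adapt these ideas to momentum. Our potential is a perturbed Lyapunov function in the sense of [14]. It combines a linearized version of the auxiliary sequence of [4, 5] with a gradient-tracking error of the kind used in [10].

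### 1.3 Notation

Vectors are bold and $\|\cdot\|$ is the Euclidean norm. We write $f^*=\inf f$, $\Delta=f(\mathbf x^1)-f^*$ and $\bar{\mathbf x}^K=K^{-1}\sum_{k=1}^K\mathbf x^k$. The relation $X\asymp Y$ means that $cY\le X\le CY$ for positive universal constants $c,C$. The Huber function $H_\rho$ on $\mathbb R$ is defined by $H_\rho(0)=0$ and $H_\rho'(x)=\mathrm{Proj}_{[-\rho,\rho]}(Lx)$.

## 2 Motivation and Algorithms

Put $\theta_k=1-\beta_k$ and $\lambda_k=1/\theta_k$. With $\mathbf m^0=\mathbf 0$, iteration (1) reads
$$\mathbf m^k=\beta_k\mathbf m^{k-1}+\theta_k\mathbf g^k,\qquad \mathbf x^{k+1}=\mathbf x^k-\alpha\mathbf m^k. \tag{2}$$

Our motivating example is the secant rule: $\beta_1=\beta_2=0$ and, for $k\ge2$,
$$\beta_{k+1}=\min\Big\{1-\delta,\Big(\frac{1-s_k}{1+s_k}\Big)^2\Big\},\qquad s_k=\alpha\frac{\|\mathbf g^k-\mathbf g^{k-1}\|}{\|\mathbf x^k-\mathbf x^{k-1}\|}, \tag{3}$$
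with $s_k=0$ if the denominator vanishes. Only the appendix of [1] was available to us. Rule (3) combines the formula in its equation (12) with the curvature estimate and indexing of [2]. Only Proposition 2 depends on this precise form.

Define
$$P_{k,j}=\prod_{i=k+1}^j\beta_i,\qquad T_k=\sum_{j\ge k}P_{k,j},\qquad w_k=\theta_kT_k,$$
where $P_{k,k}=1$. Then
$$T_{k-1}=1+\beta_kT_k,\qquad 1\le T_k\le1/\delta. \tag{4}$$
Over the whole run, $\mathbf g^k$ is applied with total weight $\alpha w_k$. Constant momentum gives $w_k=1$. With adaptive momentum, $w_k$ depends on future coefficients, and hence on $\mathbf g^k$ itself.

The following limiter keeps $w_k$ close to one at the cost of one scalar projection.

> **Algorithm 1 (speed-limited adaptive momentum).** Choose $\alpha>0$, $\delta\in(0,1]$, $\eta\in[0,1/4]$ and $\beta_1\in[0,1-\delta]$. For $k=1,2,\dots$:
>
> 1. Draw $\mathbf g^k$ and perform (2).
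> 2. Obtain a proposal $\tilde\beta_{k+1}\in[0,1-\delta]$ from the history by any rule, for example (3).
> 3. Set $\lambda_{k+1}=\mathrm{Proj}_{[\lambda_k-\eta,\lambda_k+\eta]}\big(1/(1-\tilde\beta_{k+1})\big)$ and $\beta_{k+1}=1-1/\lambda_{k+1}$.

## 3 Convergence Analysis

The starting point is deterministic. Let $(\mathcal F_k)_{k\ge0}$ be a filtration such that $\mathbf g^k$ is $\mathcal F_k$-measurable, and put $\mathcal F_k=\mathcal F_0$ for $k<0$.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz and $f^*>-\infty$.

**Assumption 2.** For some $0\le\nu\le\sigma$ and all unit vectors $\mathbf v$, the noise $\boldsymbol\xi^k=\mathbf g^k-\nabla f(\mathbf x^k)$ satisfies
$$\mathbb E[\boldsymbol\xi^k|\mathcal F_{k-1}]=\mathbf 0,\qquad \mathbb E[\|\boldsymbol\xi^k\|^2|\mathcal F_{k-1}]\le\sigma^2,\qquad \mathbb E[\langle\mathbf v,\boldsymbol\xi^k\rangle^2|\mathcal F_{k-1}]\le\nu^2 .$$
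The third condition always holds with $\nu=\sigma$.

**Assumption 3.** Each $\beta_k$ is $\mathcal F_{k-1}$-measurable and lies in $[0,1-\delta]$, where $0<\delta\le1$.

We measure the effect of the $k$-th sample on its own weight by
$$J_k=\mathbb E\big(\mathbb E[w_k|\mathcal F_k]-\mathbb E[w_k|\mathcal F_{k-1}]\big)^2 .$$
We say that a rule has **type $(\omega,J)$** if the following two conditions hold.

1. There are $\mathcal F_{k-1}$-measurable $M_k$ with $\lambda_k\le M_k\le\min\{\omega\lambda_k,1/\delta\}$ and $M_{k+1}\le M_k+\frac14$.
2. For all $i\ge0$ and $n\ge1$, we have $\sum_{k=i+1}^{i+n}J_k\le J(n+1/\delta)$.

**Lemma 1.** *Under Assumption 3, the following classes of rules have the stated types.*

| Class | Definition | $\omega$ | $J$ |
|---|---|---|---|
| Range $\mathcal W(a,b)$ | $a\le\theta_k\le b\le1$, with $\delta=a$ | $b/a$ | $2(b-a)^2/a$ |
| Speed limit $\mathcal S(\eta)$ | $\lvert\lambda_{k+1}-\lambda_k\rvert\le\eta\le1/4$ | $1$ | $8\eta^2/7$ |
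| Delay $\mathcal D(\tau)$ | $\beta_k$ is $\mathcal F_{k-1-\tau}$-measurable | $1/\delta$ | $(1-\delta)^{2\tau+2}/(4\delta^2)$ |
| Schedules | $(\beta_k)$ is deterministic | $1/\delta$ | $0$ |

*In particular, every rule has type $(1/\delta,2/\delta)$.*

### 3.1 Upper Bounds

In Theorems 1–3, Assumptions 1–3 hold, the rule has type $(\omega,J)$, and $0<\alpha\le\delta/(24L)$.

**Theorem 1 (Strongly convex case).** *If $f$ is $\mu$-strongly convex with minimizer $\mathbf x^*$, then for all $K\ge0$,*
$$\mathbb E\|\mathbf x^{K+1}-\mathbf x^*\|^2\le2\Big(1-\frac{2\alpha\mu}5\Big)^K\|\mathbf x^1-\mathbf x^*\|^2+\frac{60\alpha\omega^2\sigma^2}{\mu}+\frac{16\nu^2J}{\mu^2}.$$

**Theorem 2 (Convex case).** *If $f$ is convex with a minimizer $\mathbf x^*$ and $K\ge1/\delta$, then*
$$\mathbb Ef(\bar{\mathbf x}^K)-f^*\le\frac{2\|\mathbf x^1-\mathbf x^*\|^2}{\alpha K}+22\alpha\omega^2\sigma^2+8\alpha K\nu^2J .$$

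**Theorem 3 (Nonconvex case).** *If $K\ge1/\delta$, then*
$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(\mathbf x^k)\|^2\le\frac{3\Delta}{\alpha K}+16\alpha L\omega^2\sigma^2+4\nu^2J .$$

For an unrestricted rule such as (3), the last bound becomes
$$\frac{3\Delta}{\alpha K}+\frac{16\alpha L\sigma^2}{\delta^2}+\frac{8\nu^2}{\delta}.$$
The third term is dominated by the second whenever $\sigma^2/\nu^2\ge\delta/(\alpha L)$. Noise that is spread over many directions therefore limits the bias. Algorithm 1 needs no such condition.

**Corollary 1.** *Run Algorithm 1 with any proposal rule under Assumptions 1 and 2, with $\alpha\le\delta/(24L)$. The right-hand sides in Theorems 1, 2 and 3 can be replaced, respectively, by*
$$\begin{aligned}
&2(1-2\alpha\mu/5)^K\|\mathbf x^1-\mathbf x^*\|^2+79\alpha\sigma^2/\mu &&\text{if }\eta^2\le\alpha\mu,\\
&2\|\mathbf x^1-\mathbf x^*\|^2/(\alpha K)+32\alpha\sigma^2&&\text{if }\eta^2\le1/K,\\
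&3\Delta/(\alpha K)+21\alpha L\sigma^2&&\text{if }\eta^2\le\alpha L .
\end{aligned}$$

This follows by substituting $\omega=1$, $J=8\eta^2/7$ and $\nu\le\sigma$. For $\Delta,\sigma>0$, take $\alpha=\min\{\delta/(24L),\sqrt{\Delta/(L\sigma^2K)}\}$ and $\eta=\sqrt{\alpha L}$. The nonconvex bound is then at most
$$\frac{72L\Delta}{\delta K}+24\sqrt{\frac{L\Delta\sigma^2}{K}}.$$
The stochastic term is optimal. In sufficiently high dimension and for small $\epsilon$, any method needs $\Omega(L\Delta\sigma^2\epsilon^{-4})$ bounded-variance gradient queries in the worst case to reach $\mathbb E\|\nabla f\|\le\epsilon$ [15].

### 3.2 Lower Bounds

Fix $\alpha$, $L$, $\delta$ and $0<\nu\le\sigma$. The **error floor** of a class $\mathcal C$ is
$$\mathcal E(\mathcal C)=\sup\ \limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(\mathbf x^k)\|^2 .$$
The supremum is over all dimensions, objectives, starting points, oracles and rules in $\mathcal C$ that satisfy Assumptions 1–3.

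**Theorem 4 (Error floors).** *Let $0<\alpha\le\delta/(24L)$.*

*(a) For $\delta=a\le b\le1$,*
$$\mathcal E(\mathcal W(a,b))\asymp\alpha L\sigma^2\frac{b^2}{a^2}+\nu^2\frac{(b-a)^2}{a}.$$

*(b) For $\delta\le4/5$ and $0\le\eta\le1/4$,*
$$\mathcal E(\mathcal S(\eta))\asymp\alpha L\sigma^2+\nu^2\eta^2.$$

*(c) For every integer $\tau\ge0$,*
$$\frac{\nu^2(1-\delta)^{2\tau+2}}{60(\tau+2)}\le\mathcal E(\mathcal D(\tau))\le\frac{16\alpha L\sigma^2+\nu^2(1-\delta)^{2\tau+2}}{\delta^2}.$$

Let $\alpha\to0$ with $L,\sigma,\nu$ and $\delta\le4/5$ fixed. A range gives an $\mathcal O(\alpha)$ floor if and only if $b-a=\mathcal O(\sqrt\alpha)$. A speed limit does so if and only if $\eta=\mathcal O(\sqrt\alpha)$. A delay of at least
$$\frac{\log(1/\alpha)}{2\log(1/(1-\delta))}$$
also suffices, and no smaller fixed fraction of this delay does.

The same examples apply to convex problems. For $\mathcal W(a,b)$, Lemmas 3–5 show that both noise terms of Theorem 1 are sharp in order when $\alpha$ is sufficiently small. They also show that the last term of Theorem 2 is sharp in order as $K\to\infty$.

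**Proposition 1 (Step size).** *If $\alpha>36\delta/L$, there is a deterministic schedule in $\{0,1-\delta\}$ for which the iterates are unbounded on $f(x)=Lx^2/2$, with exact gradients and $x^1=1$.*

**Proposition 2 (Secant rule).** *Let $0<\delta<1$ and $L=1$, and use rule (3). There are $p,c,\alpha_0>0$, depending only on $\delta$, with the following property. Let $0<\alpha\le\alpha_0$ and $\xi^k=I_k-p$, where the $I_k$ are independent Bernoulli$(p)$ variables.*

*(a) For $f=H_{p^2}$ and $x^1=1$, all $|g^k|\le1$, but $\inf_k\mathbb E|f'(x^k)|^2\ge c$ and $\mathbb Ef(\bar x^K)\to\infty$.*

*(b) For $f(x)=x^2/2$, $x^1=x^*=0$ and $K=\lfloor p^2/\alpha\rfloor$, we have $|g^k|\le1$ for $k\le K$, but $\mathbb E|x^{K+1}|^2\ge c$.*

## 4 Conclusion

Momentum chosen from past gradients can create a bias that small steps do not remove. We have bounded this bias for every rule satisfying Assumption 3 and determined its worst-case order. A speed limit on the momentum recovers the rates of SGD. We do not claim acceleration over SGD, or that the step size condition is necessary for narrow ranges or slowly varying rules. Rules that use the current gradient are covered when their output is applied one step later.

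## Appendix

**Proof of Lemma 1.** For condition 1, take $M_k=\lambda_k$ in $\mathcal S(\eta)$ and $M_k=1/\delta$ in the other classes. It remains to check condition 2. For schedules, $J_k=0$.

*Range.* Let $t_k=\mathbb E[T_k|\mathcal F_k]$ and $\bar t_k=\mathbb E[T_k|\mathcal F_{k-1}]$. Both lie in $[1/b,1/a]$. Put $y_k=t_k-1/b$, $\bar y_k=\bar t_k-1/b$, $\rho=1/a-1/b$ and $c=1-a/b$. By (4),
$$\bar y_k-y_{k-1}=\theta_k\bar t_k-1\ge-c .$$
Since $0\le y_{k-1}\le\rho$, convexity of the square gives $\bar y_k^2\ge y_{k-1}^2-2c\rho$. Hence
$$J_k\le b^2\,\mathbb E(y_k^2-\bar y_k^2)\le b^2\big(\mathbb Ey_k^2-\mathbb Ey_{k-1}^2+2c\rho\big).$$
The sum over $n$ consecutive indices is at most
$$b^2(\rho^2+2c\rho n)=\frac{(b-a)^2}{a}\Big(\frac1a+2n\Big).$$

*Speed limit.* Since $\beta_{j+1}\lambda_{j+1}=\lambda_{j+1}-1$,
$$\lambda_jP_{k,j}-\lambda_{j+1}P_{k,j+1}=(1+\lambda_j-\lambda_{j+1})P_{k,j}.$$
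Summing over $j\ge k$ gives $(1-\eta)T_k\le\lambda_k\le(1+\eta)T_k$. Thus $w_k\in[1/(1+\eta),1/(1-\eta)]$. A variable confined to an interval of length $l$ has variance at most $l^2/4$, so $J_k\le\eta^2/(1-\eta^2)^2\le8\eta^2/7$.

*Delay.* The variable $\theta_k\sum_{j=k}^{k+\tau}P_{k,j}$ is $\mathcal F_{k-1}$-measurable. The rest of $w_k$ lies in $[0,(1-\delta)^{\tau+1}/\delta]$, and the same variance bound applies.

Finally, every rule belongs to $\mathcal W(\delta,1)$. □

We prove Theorems 1–3 with one potential. Write $\mathbf h^k=\nabla f(\mathbf x^k)$ and consider two settings:

- **(N)** $\phi=f-f^*$, $\ell=L$ and $G_k=\|\mathbf h^k\|^2$.
- **(C)** $f$ is convex, $\phi=\frac12\|\cdot-\mathbf x^*\|^2$, $\ell=1$ and $G_k=f(\mathbf x^k)-f^*$.

Let $\phi_k=\phi(\mathbf x^k)$ and $\mathbf u^k=\nabla\phi(\mathbf x^k)$. In both settings $\nabla\phi$ is $\ell$-Lipschitz, and the standard smoothness and convexity inequalities give
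$$\|\mathbf u^k\|^2\le2\ell\phi_k,\qquad \ell\|\mathbf h^k\|^2\le\min\{2LG_k,2L^2\phi_k\},\qquad 0\le\langle\mathbf u^k,\mathbf h^k\rangle-G_k\le L\phi_k. \tag{5}$$
Define
$$\hat{\mathbf e}^k=\beta_k(\mathbf m^{k-1}-\mathbf h^k),\qquad C_k=\langle\mathbf u^k,\mathbf m^{k-1}\rangle-G_k,\qquad N_k=\alpha^2\ell M_k^2\|\hat{\mathbf e}^k\|^2,$$
$$V_k=\phi_k-\alpha T_k\beta_kC_k+8N_k .$$
The potential $V_k$ depends on the future through $T_k$. All iterates are square integrable by induction, so the expectations below are finite.

**Lemma 2.** *Let Assumptions 1–3 hold, let the rule have type $(\omega,J)$, and let $\alpha\le\delta/(24L)$. In both settings,*
$$\tfrac23\phi_k\le V_k\le\tfrac54\phi_k+12N_k,\qquad V_1\le\tfrac43\phi_1, \tag{6}$$
*and*
$$\mathbb EV_{k+1}\le\mathbb E\big[V_k-\tfrac34\alpha G_k-\delta N_k\big]+8\alpha^2\ell\omega^2\sigma^2+\alpha\nu\sqrt{J_k\,\mathbb E\|\mathbf u^k\|^2}. \tag{7}$$

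*Proof.* Put $\varepsilon=\alpha L/\delta\le1/24$. Condition 1 gives $\beta_{j+1}M_{j+1}\le M_{j+1}-1\le M_j-\frac34$. Therefore $M_jP_{k,j}-M_{j+1}P_{k,j+1}\ge\frac34P_{k,j}$, and summing over $j\ge k$ yields
$$T_k\le\tfrac43M_k. \tag{8}$$

*Step 1: size of the potential.* We have
$$\beta_kC_k=\langle\mathbf u^k,\hat{\mathbf e}^k\rangle+\beta_k\big(\langle\mathbf u^k,\mathbf h^k\rangle-G_k\big).$$
By (4), (5) and (8),
$$\alpha T_k|\langle\mathbf u^k,\hat{\mathbf e}^k\rangle|\le\tfrac43\sqrt{2\phi_kN_k}\le\tfrac14\phi_k+4N_k,\qquad 0\le\alpha T_k\beta_k\big(\langle\mathbf u^k,\mathbf h^k\rangle-G_k\big)\le\varepsilon\phi_k .$$
This proves the two-sided bound in (6). Since $\hat{\mathbf e}^1=-\beta_1\mathbf h^1$, we have $12N_1\le24\varepsilon^2\phi_1\le\phi_1/24$, which proves the bound on $V_1$.

*Step 2: drawing the gradient.* Let
$$\mathbf e^k=\mathbf m^k-\mathbf h^k=\hat{\mathbf e}^k+\theta_k\boldsymbol\xi^k,\qquad A_k=\langle\mathbf u^k,\mathbf m^k\rangle-G_k,$$
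$$W_k=\phi_k-\alpha T_kA_k+8\alpha^2\ell M_k^2\|\mathbf e^k\|^2 .$$
By (2) and (5), $A_k\ge\beta_kC_k+\theta_k\langle\mathbf u^k,\boldsymbol\xi^k\rangle$. The variable $\langle\mathbf u^k,\boldsymbol\xi^k\rangle$ is $\mathcal F_k$-measurable and has conditional mean zero given $\mathcal F_{k-1}$. Hence, by Cauchy–Schwarz,
$$\big|\mathbb E[w_k\langle\mathbf u^k,\boldsymbol\xi^k\rangle]\big|=\Big|\mathbb E\Big[\big(\mathbb E[w_k|\mathcal F_k]-\mathbb E[w_k|\mathcal F_{k-1}]\big)\langle\mathbf u^k,\boldsymbol\xi^k\rangle\Big]\Big|\le\nu\sqrt{J_k\mathbb E\|\mathbf u^k\|^2}.$$
The variables $M_k$, $\theta_k$ and $\hat{\mathbf e}^k$ are $\mathcal F_{k-1}$-measurable, and $M_k\theta_k\le\omega$. Thus
$$0\le\mathbb E[M_k^2\|\mathbf e^k\|^2]-\mathbb E[M_k^2\|\hat{\mathbf e}^k\|^2]\le\omega^2\sigma^2. \tag{9}$$
Together these estimates give
$$\mathbb EW_k\le\mathbb EV_k+8\alpha^2\ell\omega^2\sigma^2+\alpha\nu\sqrt{J_k\mathbb E\|\mathbf u^k\|^2}. \tag{10}$$

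*Step 3: moving the iterate.* The estimates in this step hold on every sample path. Drop the index $k$ from $\mathbf e,\mathbf h,\mathbf m$ and $M$. Put $Y=\|\mathbf e\|^2+\|\mathbf h\|^2$ and $\mathbf d=\mathbf h^{k+1}-\mathbf h$. Then $\|\mathbf m\|^2\le2Y$ and $\|\mathbf d\|\le\alpha L\|\mathbf m\|$. Smoothness of $\phi$ gives
$$\phi_{k+1}\le\phi_k-\alpha G_k-\alpha A_k+\alpha^2\ell Y. \tag{11}$$

In setting (N), the inequality $\|\mathbf e+\mathbf h\|\,\|\mathbf e-\mathbf h\|\le Y$ gives
$$C_{k+1}-A_k=\langle\mathbf d,\mathbf e-\mathbf h\rangle-\|\mathbf d\|^2\ge-\alpha L(1+2\alpha L)Y .$$
In setting (C), smoothness of $f$ gives
$$\begin{aligned}C_{k+1}-A_k&=-\alpha\|\mathbf m\|^2+f(\mathbf x^k)-f(\mathbf x^{k+1})\\&\ge-\alpha\langle\mathbf e,\mathbf m\rangle-\tfrac12\alpha^2L\|\mathbf m\|^2\ge-\alpha\big(\tfrac32+\alpha L\big)Y .\end{aligned}$$
In both settings, therefore, $C_{k+1}\ge A_k-2\alpha\ell Y$. Since $T_{k+1}\beta_{k+1}=T_k-1\ge0$,
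$$-\alpha T_{k+1}\beta_{k+1}C_{k+1}\le-\alpha(T_k-1)A_k+2\alpha^2\ell(T_k-1)Y. \tag{12}$$

Next let $M'=M_{k+1}$. We have $\hat{\mathbf e}^{k+1}=\beta_{k+1}(\mathbf e-\mathbf d)$ and $\beta_{k+1}\le1-1/M'$. Young's inequality gives $(1-1/M')\|\mathbf e-\mathbf d\|^2\le\|\mathbf e\|^2+(M'-1)\|\mathbf d\|^2$. Using $1\le M'\le\min\{M+\frac14,1/\delta\}$, we obtain
$$\begin{aligned}M'^2\|\hat{\mathbf e}^{k+1}\|^2&\le M'(M'-1)\|\mathbf e\|^2+M'(M'-1)^2\|\mathbf d\|^2\\&\le\big(M^2-\tfrac M2\big)\|\mathbf e\|^2+2\varepsilon^2MY.\end{aligned} \tag{13}$$

Add (11), (12) and $8\alpha^2\ell$ times (13), and use (8):
$$\begin{aligned}V_{k+1}-W_k&\le-\alpha G_k+\alpha^2\ell M\big[(\tfrac83+16\varepsilon^2)Y-4\|\mathbf e\|^2\big]\\&\le-\alpha G_k+\alpha^2\ell M\big(3\|\mathbf h\|^2-\|\mathbf e\|^2\big)\\&\le-\tfrac34\alpha G_k-\delta\alpha^2\ell M^2\|\mathbf e\|^2 .\end{aligned}$$
The last line uses $M\le1/\delta$ and $3\alpha^2\ell M\|\mathbf h\|^2\le6\varepsilon\alpha G_k$, which follows from (5). Taking expectations and applying (9) and (10) proves (7). □

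**Proof of Theorem 1.** Use setting (C), in which $G_k\ge\mu\phi_k$ and $\|\mathbf u^k\|^2=2\phi_k$. The last term of (7) is at most $\frac14\alpha\mu\,\mathbb E\phi_k+2\alpha\nu^2J_k/\mu$. Since $\alpha\mu\le\delta/24$, (6) gives $\frac12\alpha\mu\phi_k+\delta N_k\ge\frac25\alpha\mu V_k$. With $q=1-2\alpha\mu/5$, it follows that
$$\mathbb EV_{k+1}\le q\,\mathbb EV_k+8\alpha^2\omega^2\sigma^2+2\alpha\nu^2J_k/\mu .$$
By condition 2,
$$\sum_{k=1}^Kq^{K-k}J_k=(1-q)\sum_{n\ge1}q^{n-1}\sum_{k=\max\{1,K-n+1\}}^KJ_k\le J\Big(\frac1{1-q}+\frac1\delta\Big)\le\frac{61J}{24\alpha\mu}.$$
Unroll the recursion. The theorem follows because (6) gives $\|\mathbf x^{K+1}-\mathbf x^*\|^2\le3V_{K+1}$ and $V_1\le\frac23\|\mathbf x^1-\mathbf x^*\|^2$. □

**Proof of Theorem 2.** Use setting (C) and let $v=\max_{1\le k\le K+1}\mathbb EV_k$. By (6), $\mathbb E\|\mathbf u^k\|^2\le3v$. Since $K\ge1/\delta$, we have $\sum_{k\le K}J_k\le2JK$. Therefore
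$$\alpha\nu\sum_{k=1}^K\sqrt{J_k\mathbb E\|\mathbf u^k\|^2}\le\alpha\nu K\sqrt{6Jv}\le\frac v2+3\alpha^2K^2\nu^2J .$$
Set $Q=\frac23\|\mathbf x^1-\mathbf x^*\|^2+8\alpha^2\omega^2\sigma^2K+3\alpha^2K^2\nu^2J$. Summing (7) gives, for $0\le n\le K$,
$$\mathbb EV_{n+1}+\frac{3\alpha}4\sum_{k=1}^n\mathbb EG_k\le Q+\frac v2 .$$
Maximizing over $n$ shows that $v\le2Q$. Taking $n=K$ then gives $K^{-1}\sum_{k\le K}\mathbb EG_k\le8Q/(3\alpha K)$. Jensen's inequality completes the proof. □

**Proof of Theorem 3.** In setting (N), the last term of (7) is at most $\frac14\alpha\mathbb EG_k+\alpha\nu^2J_k$. Sum over $k\le K$, and use (6) and $\sum_{k\le K}J_k\le2JK$:
$$\frac\alpha2\sum_{k=1}^K\mathbb EG_k\le\frac43\Delta+8\alpha^2L\omega^2\sigma^2K+2\alpha\nu^2JK .$$
Divide by $\alpha K/2$. □

For the lower bounds, let $I_1,I_2,\dots$ be independent Bernoulli$(p)$ variables, and put $I_k=0$ for $k\le0$. Lemmas 3 and 4 use the scalar noise
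$$\xi^k=\frac{\nu(I_k-p)}{\sqrt{p(1-p)}},$$
which is bounded and has variance $\nu^2$. Suppose that $\theta_k\in[\delta,1]$ is a fixed function of $(I_{k-n},\dots,I_{k-1})$. Then the **bias** $B=\mathbb E[w_k\xi^k]$ is the same for all $k>n$.

**Lemma 3.** *Suppose that such a rule has $B\ne0$, and start at $x^1=0$.*

*(a) For $f=H_{|B|/2}$ and every $\alpha>0$,*
$$\lim_{k\to\infty}\mathbb E|f'(x^k)|^2=\frac{B^2}4,\qquad\liminf_{K\to\infty}\frac{\mathbb Ef(\bar x^K)}{\alpha K}\ge\frac{B^2}8 .$$

*(b) For $f(x)=\mu x^2/2$ and all sufficiently small $\alpha$, we have $\limsup_k\mathbb E|x^k|^2\ge B^2/(2\mu^2)$.*

*Proof.* If $y_0=0$ and $y_k=\beta_ky_{k-1}+r_k$, multiplying by $T_k$ and summing with (4) gives
$$\sum_{k=1}^Ky_k=\sum_{k=1}^KT_kr_k-(T_K-1)y_K. \tag{14}$$

(a) By symmetry, assume $B>0$. Take $r_k=\theta_k\xi^k$, so that $y_k$ is bounded. The sequence $(w_k\xi^k)_{k>n}$ is a bounded function of the shifts of an i.i.d. sequence. The ergodic theorem and (14) give $K^{-1}\sum_{k\le K}y_k\to B$ almost surely.

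The difference $m^k-y_k$ is a convex combination of zero and true gradients, so $|m^k-y_k|\le B/2$. Consequently $\limsup_kx^k/(\alpha k)\le-B/2$ and $\limsup_K\bar x^K/(\alpha K)\le-B/4$ almost surely. In particular, $|f'(x^k)|=B/2$ eventually. Dominated convergence and Fatou's lemma give the two claims.

(b) The sequence $e^k=m^k-\mu x^k$ satisfies the recursion above with $r_k=\theta_k\xi^k+\alpha\mu\beta_km^{k-1}$. Thus (14) becomes
$$-\frac{x^{K+1}}\alpha-\mu\sum_{k=1}^Kx^k=\sum_{k=1}^Kw_k\xi^k+\alpha\mu\sum_{k=1}^KT_k\beta_km^{k-1}-(T_K-1)e^K .$$
Theorem 1 bounds $\mathbb E|x^k|^2$ uniformly in $k$ and in $\alpha\le\delta/(24\mu)$. Since $|m^k|\le(1-\delta)|m^{k-1}|+|g^k|$, the quantity $\mathbb E|m^k|$ is also uniformly bounded.

Take expectations and divide by $K$. This gives $\limsup_K|\mu\,\mathbb E\bar x^K+B|\le C\alpha$, with $C$ independent of $\alpha$. Jensen's inequality proves the claim. □

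**Lemma 4.** *(a) Let $n=\lfloor1/a\rfloor$ and $p=1/(4n)$. Set $\theta_k=a$ if any of $I_{k-n},\dots,I_{k-1}$ equals one, and $\theta_k=b$ otherwise. This rule lies in $\mathcal W(a,b)$ and has*
$$B\ge\frac{\nu(b-a)}{51\sqrt a}.$$

*(b) Let $p=1/(\tau+2)$. Set $\beta_k=(1-\delta)(1-I_{k-\tau-1})$. This rule lies in $\mathcal D(\tau)$ and has*
$$|B|\ge\frac{\nu(1-\delta)^{\tau+1}}{\mathrm e\sqrt{2(\tau+2)}}.$$

*Proof.* Let $T_k^{(i)}$ be the value of $T_k$ when $I_k$ is set to $i$. Since $\theta_k$ does not depend on $I_k$,
$$B=\nu\sqrt{p(1-p)}\;\mathbb E\big[\theta_k(T_k^{(1)}-T_k^{(0)})\big]. \tag{15}$$

(a) Changing $I_k$ from zero to one cannot decrease any $P_{k,j}$. With probability at least $1-2np=1/2$, we have $I_j=0$ for all $0<|j-k|\le n$. On this event $\theta_k=b$, and
$$T_k^{(1)}-T_k^{(0)}\ge\sum_{j=1}^n\big[(1-a)^j-(1-b)^j\big]=\int_a^b\sum_{j=1}^nj(1-t)^{j-1}\,dt .$$
For $t\in[a,b]$, keep only the terms with $j\le\lfloor1/t\rfloor$. They satisfy $(1-t)^{j-1}\ge1/\mathrm e$, and their indices sum to at least $1/(4t^2)$. The integral is therefore at least $(b-a)/(4\mathrm eab)$. Since $p(1-p)\ge3a/16$, (15) gives
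$$B\ge\frac{\sqrt3}{32\mathrm e}\cdot\frac{\nu(b-a)}{\sqrt a}\ge\frac{\nu(b-a)}{51\sqrt a}.$$

(b) Here $T_k^{(1)}-T_k^{(0)}=-(1-\delta)P_{k,k+\tau}T_{k+\tau+1}$. Put $\bar\beta=(1-p)(1-\delta)$. For $k>\tau+1$, the variables $\theta_k$, $P_{k,k+\tau}$ and $T_{k+\tau+1}$ are independent, with means $1-\bar\beta$, $\bar\beta^\tau$ and $1/(1-\bar\beta)$. By (15),
$$|B|=\nu\sqrt{p(1-p)}\,(1-p)^\tau(1-\delta)^{\tau+1}.$$
Finally, $(1-p)^\tau\ge1/\mathrm e$ and $p(1-p)\ge1/(2(\tau+2))$. □

**Lemma 5.** *Use the rule of Lemma 4(a) on $f(\mathbf x)=\mu\|\mathbf x\|^2/2$, with $\mathbf x^1=\mathbf 0$ and $\alpha\mu\le a/24$. Let $\boldsymbol\xi^k=\sigma p^{-1/2}I_k\boldsymbol\zeta^k$, where the $\boldsymbol\zeta^k$ are uniform on the $2d$ signed coordinate vectors, independently of each other and of $(I_k)$. Then the noise covariance is $\sigma^2/d$ times the identity, and for $k>1/(4\alpha\mu)$,*
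$$\mathbb E\|\mathbf x^k\|^2\ge\frac{\alpha\sigma^2b^2}{50\mu a^2}.$$

*Proof.* The covariance statement is immediate. Given $(I_j)$, the iteration is linear. Thus $\mathbf x^k=\sum_{j<k}y_{k,j}\boldsymbol\xi^j$ with scalars $y_{k,j}$ determined by $(I_j)$, and
$$\mathbb E\|\mathbf x^k\|^2=\frac{\sigma^2}p\sum_{j<k}\mathbb E[I_jy_{k,j}^2]. \tag{16}$$

The coefficient $y_{k,j}$ is the response to a unit noise impulse at time $j$. The impulse contributes $-Z_{k,j}$ directly, where $Z_{k,j}=\alpha\theta_j\sum_{i=j}^{k-1}P_{j,i}$. At each step, the rest of the momentum is a convex combination of zero and the gradients $\mu y_{i,j}$. Hence
$$|y_{k,j}+Z_{k,j}|\le\alpha\mu(k-j)\max_{j<i\le k}|y_{i,j}| .$$
Suppose $k-j\le1/(4\alpha\mu)$. Since $Z_{i,j}$ is nondecreasing in $i$, the maximum is at most $\frac43Z_{k,j}$. It follows that $|y_{k,j}|\ge\frac23Z_{k,j}$.

The event $\{I_j=1,\ I_{j-n}=\dots=I_{j-1}=0\}$ has probability at least $3p/4$. On this event, if $k-j\ge n+1$, then
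$$Z_{k,j}\ge\alpha b\sum_{i=0}^n(1-a)^i\ge(1-1/\mathrm e)\frac{\alpha b}a .$$
At least $1/(4\alpha\mu)-2/a\ge1/(6\alpha\mu)$ indices $j$ satisfy both restrictions on $k-j$. Each contributes at least $\frac13(1-1/\mathrm e)^2\alpha^2\sigma^2b^2/a^2$ to (16). The claim follows from $(1-1/\mathrm e)^2/18>1/50$. □

**Proof of Theorem 4.** The upper bounds follow from Theorem 3 and Lemma 1.

(a) Lemma 5 with $\mu=L$ and $d\ge\sigma^2/\nu^2$ gives $\mathcal E\ge\alpha L\sigma^2b^2/(50a^2)$. Lemmas 3(a) and 4(a) give $\mathcal E\ge\nu^2(b-a)^2/(102^2a)$. The larger of these bounds is at least half their sum.

(b) The class $\mathcal S(\eta)$ contains the constant rule $\theta_k=\delta$, for which Lemma 5 gives $\mathcal E\ge\alpha L\sigma^2/50$. It also contains the rule of Lemma 4(a) with $b=1$ and $a=1/(1+\eta)\ge\delta$. For this rule, $(b-a)^2/a=\eta^2/(1+\eta)\ge4\eta^2/5$. Apply Lemma 3(a).

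(c) Apply Lemmas 3(a) and 4(b), and use $8\mathrm e^2<60$. □

**Proof of Proposition 1.** Suppose $x^j=X\ne0$, and assume $X>0$ by symmetry. Use $\beta_j=0$, followed by coefficients equal to $1-\delta$. Let $n=\lfloor1/(6\delta)\rfloor$. If $|x^{j+i}|\le2X$ for all $0\le i\le n+1$, then
$$m^{j+i}\ge LX\big(3(1-\delta)^i-2\big)\ge LX/2\qquad(0\le i\le n).$$
This gives $x^{j+n+1}\le X-\alpha LX/(12\delta)<-2X$, a contradiction. Thus the absolute value of the iterate exceeds $2X$ at some time. Restart the construction at the first such time. Repeating this yields an unbounded sequence. □

**Proof of Proposition 2.** First take $f=H_{p^2}$ with any starting point. Let $p\le1/8$ and $\alpha\le\delta/4$. All $g^k$ and $m^k$ lie in $[-2p,1]$, so each step has length at most $\alpha$. Rule (3) reads
$$\theta_{k+1}=\max\{\delta,\psi(s_k)\},\qquad\psi(s)=\frac{4s}{(1+s)^2},\qquad s_k=\frac{|g^k-g^{k-1}|}{|m^{k-1}|}.$$
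Let $z^k=x^k-\alpha(1/\delta-1)m^{k-1}$ and $U_k=(\theta_k/\delta-1)m^{k-1}$. By (2), $z^{k+1}-z^k=\alpha(U_k-\theta_kg^k/\delta)$. Hence
$$\mathbb E(z^{k+1}-z^k)\ge\alpha\big(\mathbb EU_k-p^2/\delta\big). \tag{17}$$
We bound the negative and positive parts of $U_k$ for $k\ge4$.

*Negative part.* If $I_{k-1}=I_{k-2}$, then $s_{k-1}\le\alpha\le\delta/4$, so $\theta_k=\delta$ and $U_k=0$. The complementary event has probability at most $2p$. Since $U_k\ge-2p/\delta$, we obtain $\mathbb EU_k^-\le4p^2/\delta$.

*Positive part.* The variables $m^j+2p$ are nonnegative and satisfy $\mathbb E(m^j+2p)\le(1-\delta)\mathbb E(m^{j-1}+2p)+3p$. Thus $\mathbb E(m^j+2p)\le3p/\delta$. By Markov's inequality and independence, the event
$$\Gamma=\{m^{k-3}\le1/4,\ I_{k-2}=1,\ I_{k-1}=0\}$$
has probability at least $p/2$ when $p$ is small in terms of $\delta$.

On $\Gamma$, either $\theta_{k-1}=\delta$ or $s_{k-2}\ge4(1-2p^2)\ge3$. Therefore $\beta_{k-1}\ge c_0:=\min\{1-\delta,1/4\}$. Moreover, on $\Gamma$,
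$$\delta-4p\le m^{k-2}\le1,\qquad m^{k-1}\ge c_0(\delta-4p)-2p,\qquad 1-2p^2\le s_{k-1}\le\frac{1+2p^2}{\delta-4p}.$$
As $p\to0$, the last interval tends to $[1,1/\delta]$, on which $\psi\ge4\delta/(1+\delta)^2>\delta$. Hence there is $c_1=c_1(\delta)>0$ such that $U_k\ge c_1$ on $\Gamma$ for all small $p$. This gives $\mathbb EU_k^+\ge c_1p/2$.

Fix $p$ so small that these estimates hold and $\kappa:=c_1p/2-5p^2/\delta>0$. Summing (17) and using $|z^k-x^k|\le\alpha/\delta$ gives
$$\mathbb E(x^{k+1}-x^1)\ge\alpha(\kappa k-C)\qquad(k\ge0), \tag{18}$$
where $C>0$ depends only on $\delta$.

(a) Let $x^1=1$. Since $x^{k+1}-1\le\alpha k$, (18) implies $\mathbb P(x^{k+1}\ge1)\ge\kappa/2$ for $k\ge2C/\kappa$. For smaller $k$, we have $x^{k+1}\ge1/2$ once $\alpha\le\kappa/(4C)$. Because $f'=p^2$ on $[1/2,\infty)$, the first claim follows. The second follows from (18) and $\mathbb Ef(\bar x^K)\ge f(\mathbb E\bar x^K)$.

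(b) Let $x^1=0$ and $K=\lfloor p^2/\alpha\rfloor$. Up to time $K+1$, the run stays in $[-p^2,p^2]$, where $H_{p^2}(x)=x^2/2$. It therefore coincides with the run on the quadratic. By (18), $\mathbb Ex^{K+1}\ge\kappa p^2/2$ for small $\alpha$, so $\mathbb E|x^{K+1}|^2\ge\kappa^2p^4/4$. □
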